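# Signature kernel hedging truncates itself at logarithmic depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedging with the un-truncated signature kernel, as proposed by Muça Cirone and Salvi [1], requires no choice of truncation level. We show that the training sample imposes one. We work in the $d$-asset Bachelier model, and in the Black–Scholes model with log-prices as kernel input. The data are $N$ independent, continuously observed paths drawn from the pricing measure. For a fixed time-augmented signature kernel and large $N$, with probability $1-O(1/N)$ every hedge that the representer theorem can return agrees with its own truncation at a level of order $\log N/\log(2d)$. The relative $L^2$ error is smaller than any power of $N$, for all training losses, penalties and payoffs at once. Conversely, a tuned ridge estimator started from the correct price matches the best truncated hedge at a level of the same order, up to a constant factor and a negligible term. For a European call, the best mean-square error of the method is therefore of exact order $(\log N)^{-3/2}$ in probability.

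## 1 Introduction

A data-driven hedge is chosen from a class of strategies using finitely many market trajectories. Even when the class is dense, the method is only useful if a reasonable number of trajectories leads to a good strategy.

Signatures provide a natural class. In [2] the position is a linear functional of the signature truncated at level $n$, which has about $(d+1)^n$ coordinates for $d$ assets. To avoid this growth, [1] places the strategy in the reproducing kernel Hilbert space (RKHS) of the un-truncated signature kernel [3, 4]. The gain along a path $X$ becomes an inner product with a feature $\Phi_X$, and the fitted hedge is a linear combination of the features of the $N$ training paths. No rate of convergence is given there. The construction has since been combined with learned kernels [5].

Recent work quantifies related methods. For signature kernel ridge regression, [6] proves excess risk of order $N^{-1/2}$ when the target lies in the RKHS, and consistency without that assumption. For truncated signatures, [7] obtains optimal approximation rates on a class of smooth diffusion functionals, and [8] bounds the hedging error of Itô signature portfolios. These results do not limit what can be achieved by combining $N$ un-truncated features.

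General lower bounds for kernel methods do not settle this either. Logarithmic approximation rates for analytic kernels [9] concern balls of the RKHS, whereas the coefficients of a fitted hedge can be arbitrarily large. Dimension arguments [10] need a large family of targets, whereas a call is a single target. Closest in spirit is the polynomial approximation barrier of [11, 12], where kernel methods learn only a low-degree part of the target when the dimension grows with $N$. We find a barrier of this kind for a fixed number of assets, including one.

**Contributions.** Put $L=\log N/\log(2d)$. In the two markets above, for a fixed kernel and large $N$, we prove the following.

- With high probability, every element of the span of the training features is essentially a signature strategy of level $\lceil140L\rceil$ (Theorem 5). This is a Bernstein-type inequality, in the sense of [13], for a random space of functions on paths.
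- A ridge estimator competes with the best strategy of level $\lfloor L/140\rfloor$ (Theorem 6). Thus $N$ paths are worth $N^{\Theta(1)}$ signature coordinates, with exponents bounded above and below independently of $d$.
- A payoff can be learned at a polynomial rate exactly when truncated signature hedges approximate it exponentially fast (Corollary 7). For a call the sharp rate is $(\log N)^{-3/2}$ (Theorem 1).

The main new tool is a small-ball estimate for the gains of an explicit family of strategies (Proposition 4).

**Outline of the paper.** Section 2 sets up the problem and states the result for a call. Section 3 presents the estimates on Brownian signatures. Section 4 treats general payoffs. Standard tools and the longer proofs are in the appendices.

## 2 Motivating Example - Hedging a Call

### 2.1 The Market

The horizon is $1$. Let $\Gamma$ be a positive definite $d\times d$ matrix. Under $\mathbb Q$, let $X$ be a Brownian motion started at $0$ with covariance $\Gamma$ and drift $\mu$. Prices follow one of two models:

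- **(B)** Bachelier: $\mu=0$ and $S^a_t=S^a_0+X^a_t$.
- **(BS)** Black–Scholes: $\mu_a=-\Gamma_{aa}/2$ and $S^a_t=S^a_0e^{X^a_t}$, with $S_0^a>0$.

For a predictable strategy $f$, define its Itô gain and its norm by
$$G(f)=\int_0^1\langle f(t),dS_t\rangle,\qquad \|f\|^2=\mathbb E_{\mathbb Q}[G(f)^2].$$
Both markets are complete. Each payoff $\pi\in L^2(\mathbb Q)$ equals $\mathbb E\pi+G(f^\pi)$, where $\|f^\pi\|^2=\operatorname{Var}\pi$. With initial capital $\pi_0$, the mean-square hedging error is
$$R(f):=\mathbb E_{\mathbb Q}\big[(\pi-\pi_0-G(f))^2\big]=(\mathbb E\pi-\pi_0)^2+\|f-f^\pi\|^2 .$$
When $f$ depends on training data, this expectation is over an independent test path.

### 2.2 The Kernel and its Feature Map

For a word $w$ in the letters $0,\dots,d$, let $\mathbf X^w_{s,t}$ be the corresponding iterated integral of $(t,X_t)$, where the letter $0$ is time. Write $\mathbf X^w_t=\mathbf X^w_{0,t}$. The integrals may be taken in the Stratonovich or the Itô sense. Both versions are proposed in [1], and our results hold for either.

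We use the operator-valued kernel
$$K(X|_{[0,t]},Y|_{[0,s]})=\Big(\sum_w\varphi_w\mathbf X^w_t\mathbf Y^w_s\Big)\mathrm{Id},\qquad \rho^{-|w|}\le\varphi_w\le\rho^{|w|},\tag{1}$$
where $|w|$ is the length of $w$ and $\rho\ge1$. The usual signature kernel has $\varphi\equiv1$. Other weights account for rescalings of time and of the inputs.

We represent the RKHS $\mathcal H$ by coefficient sequences $f_w\in\mathbb R^d$, with
$$f(t)=\sum_wf_w\mathbf X^w_t,\qquad \|f\|_{\mathcal H}^2=\sum_w|f_w|^2/\varphi_w .$$
Let $G_w(X)=\int_0^1\mathbf X^w_t\,dS_t\in\mathbb R^d$. The feature map of [1] is
$$\Phi_X=(\varphi_wG_w(X))_w,\qquad G(f)=\langle f,\Phi_X\rangle_{\mathcal H}.$$
These series converge by (3) below.

Let $X_{(1)},\dots,X_{(N)}$ be independent paths with law $\mathbb Q$, and set
$$\mathcal S_N=\operatorname{span}\{\Phi_{X_{(1)}},\dots,\Phi_{X_{(N)}}\}.$$
Take any loss that depends on $f$ through its training gains, and add a strictly increasing function of $\|f\|_{\mathcal H}$. Every minimiser lies in $\mathcal S_N$, since projecting onto $\mathcal S_N$ preserves the training gains. Minimum-norm interpolants lie there too. The ridge estimator is
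$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1N\sum_{i=1}^N\big(\pi(X_{(i)})-\pi_0-\langle f,\Phi_{X_{(i)}}\rangle_{\mathcal H}\big)^2+\lambda\|f\|^2_{\mathcal H}.\tag{2}$$

Throughout, $C\ge1$ may change from line to line and depends only on the market, unless stated otherwise. "For large $N$" means beyond a threshold with the same dependence.

### 2.3 The Rate for a Call

**Theorem 1.** *Consider (B) or (BS) and $\pi=(S^1_1-k)^+$ with $k>0$. Constants may depend on $k$.*

*(i) For large $N$, with probability at least $1-C/N$, the following holds for all $\rho\geq 1$, all weights as in (1) and all $\pi_0$:*
$$\inf_{f\in\mathcal S_N}R(f)\ \ge\ C^{-1}\max\{\log N,\rho^{16}\}^{-3/2}.$$

*(ii) Fix the weights, let constants depend also on $\rho$, and take $\pi_0=\mathbb E\pi$. There are deterministic $\lambda_N>0$ such that, for large $N$ and every $\beta\in(0,1)$,*
$$R(\hat f_{\lambda_N})\le C\beta^{-1}(\log N)^{-3/2}$$
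*with probability at least $1-\beta-CN^{-1/2}$.*

*Proof.* See Section 4.3. ∎

For a fixed kernel, reaching mean-square error $\epsilon$ thus takes $\exp(\Theta(\epsilon^{-2/3}))$ paths. Part (i) applies even if the coefficients are chosen with full knowledge of the model. It also allows the weights to be tuned on the data, and shows that a polynomial rate would require $\rho$ to grow like a power of $N$.

*Remark.* The obstruction comes from the kernel. The rank-one kernel built from the call's own delta contains the exact hedge in $\mathcal S_1$. A proof of (i) must therefore use the structure of signatures.

## 3 Signature Strategies on Brownian Paths

Let $\mathbb P$ be the law under which $X$ has covariance $\Gamma$ and no drift. The densities $d\mathbb Q/d\mathbb P$ and $d\mathbb P/d\mathbb Q$ have moments of all orders.

Define the *degree* $\deg w$ as $|w|$ plus the number of zeros in $w$. Then $|w|\le\deg w\le2|w|$, and there are at most $(d+1)^j$ words of degree $j$. For a coefficient sequence $f$, put
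$$|f|_j^2=\sum_{\deg w=j}|f_w|^2 .$$

### 3.1 Coefficients and Norms

**Lemma 2.** *If $\ell$ is a real vector indexed by the words of degree $j$, then*
$$\frac{C^{-j}|\ell|}{\sqrt{j!}}\le\Big\|\sum_w\ell_w\mathbf X^w_1\Big\|_{L^2(\mathbb P)}\le\frac{C^j|\ell|}{\sqrt{j!}} .$$

**Lemma 3.** *Let $f$ involve only words of degree at most $n$.*

*(i) If $f$ involves only words of degree $j$, then $\|f\|\le C^{j+1}|f|_j/\sqrt{j!}$.*

*(ii) For each $j\le n$, $\|f\|\ge C^{-n-1}|f|_j/\sqrt{j!}$.*

*(iii) $\|G(f)\|_{L^4(\mathbb Q)}\le C\,7^n\|f\|$.*

*Proof of both lemmas.* See Appendix B. ∎

Applying (i) to each word and each asset gives
$$\sum_{\deg w=j}\mathbb E_{\mathbb Q}|G_w|^2\le\frac{C^{j+1}}{j!}.\tag{3}$$

### 3.2 Test Strategies

High levels of a single feature are small by (3). The difficulty is that a combination of $N$ features might cancel at low levels and leave the high levels dominant. We exclude this with strategies whose gains separate one training path from all the others.

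Set $q=\lceil L\rceil+1$. Then $N\le C^q$, while $q^q$ exceeds any fixed power of $N$ for large $N$. Consider the words
$$\mathcal T=\{a_10^{m_1}a_20^{m_2}\cdots a_q0^{m_q}:\ a_\nu\in\{1,\dots,d\},\ m_\nu\ge2,\ m_1+\dots+m_q=3q\}.$$
They all have degree $7q$, and
$$\#\mathcal T=d^q\binom{2q-1}{q-1}\ge\tfrac12(2d)^q\ge N .$$
For $\ell\in\mathbb R^{\mathcal T}$ define
$$\gamma_t=\sum_{w\in\mathcal T}\ell_w\mathbf X^w_t,\qquad g_t=\int_0^t\gamma_s\,ds .$$

The test strategy $\theta^\ell$ trades only the first asset. It holds $g_tX^1_t$ units in (B) and $g_t$ units in (BS). By the shuffle identity and (A3) in Appendix A, it involves words of a single degree $j_0$, equal to $7q+3$ or $7q+2$ respectively. Moreover $|\theta^\ell|_{j_0}\le C^q|\ell|$.

Write $M_t=U(X^1_t)-ut$, where

- $U(x)=x^2/2$ and $u=\Gamma_{11}/2$ in (B);
- $U(x)=S_0^1e^x$ and $u=0$ in (BS).

Itô's formula and integration by parts give
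$$p_\ell(X):=G(\theta^\ell)=\int_0^1g_t\,dM_t=\int_0^1\gamma_t(M_1-M_t)\,dt .\tag{4}$$

**Proposition 4 (Small balls).** *For large $N$ and every unit vector $\ell\in\mathbb R^{\mathcal T}$,*
$$\mathbb Q\big(|p_\ell|\le q^{-30q}\big)\le CN^{-2}.$$

*Proof.* See Appendix C. ∎

*Remark.* For a general Gaussian polynomial of degree about $q$, the Carbery–Wright inequality gives probability $N^{-2}$ only at radius $e^{-O(q^2)}$. That would lose almost a factor $\log N$ in the truncation level. We instead apply it to $\gamma$ at order $q$ successive dates. A single date at which $\gamma$ is not small makes $p_\ell$ strictly convex or concave along one Gaussian direction.

## 4 A General Theory

Call a strategy *of level $n$* if it involves only words of length at most $n$. Let $f^{\le n}$ be the truncation of $f$ to these words, and let
$$e_n(\pi)=\min\{\|f-f^\pi\|:\ f\text{ of level }n\}.$$
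This is the error of the best truncated signature hedge when the model is known.

### 4.1 The Lower Bound

**Theorem 5 (Hidden truncation).** *Consider (B) or (BS). For large $N$ there is an event of probability at least $1-C/N$ on which the following holds. For all $\rho\ge1$, all weights as in (1), all integers $n\ge\max\{140L,\rho^{16}\}$ and all $f\in\mathcal S_N$,*
$$\|f-f^{\le n}\|\le n^{-n/2}\|f\| .\tag{5}$$
*Consequently, for every $\pi\in L^2(\mathbb Q)$ and every $\pi_0$,*
$$\inf_{f\in\mathcal S_N}\sqrt{R(f)}\ \ge\ e_n(\pi)-2n^{-n/2}\sqrt{\operatorname{Var}\pi}.\tag{6}$$

*Proof.* **The event.** We use the leave-one-out argument from the study of smallest singular values [14]. The map $\ell\mapsto p_\ell(X)$ is linear and $\#\mathcal T\ge N$. For each $i$ we can therefore choose a unit vector $\ell_i$, measurably in the other paths, such that
$$p_{\ell_i}(X_{(i')})=0\quad\text{for all }i'\ne i.$$
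The vector $\ell_i$ is independent of $X_{(i)}$. By Proposition 4, by Markov's inequality applied to (3), and by union bounds, with probability at least $1-C/N$ we have
$$|p_{\ell_i}(X_{(i)})|>q^{-30q},\qquad\sum_{\deg w=j}|G_w(X_{(i)})|^2\le\frac{N^2C^{j+1}}{j!}\qquad\text{for all }i,j.\tag{7}$$
In the second bound, a factor $2^j$ has been absorbed into $C^{j+1}$ to make the union over $j$ summable. This event does not depend on the weights.

**Coefficients.** Let $f=\sum_i\alpha_i\Phi_{X_{(i)}}$ and $A=\max_i|\alpha_i|$. We may assume $A>0$. Then $f_w=\varphi_wc_w$, where $c_w=\sum_i\alpha_iG_w(X_{(i)})$. Pairing $c$ with the $i$-th test strategy gives
$$\sum_w\langle\theta^{\ell_i}_w,c_w\rangle=\sum_{i'}\alpha_{i'}p_{\ell_i}(X_{(i')})=\alpha_ip_{\ell_i}(X_{(i)}).$$
Choose $i$ with $|\alpha_i|=A$. Cauchy–Schwarz and (7) yield
$$|c|_{j_0}\ge C^{-q}q^{-30q}A,\qquad |c|_j\le\frac{N^2C^{j+1}A}{\sqrt{j!}}\quad\text{for all }j.\tag{8}$$

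**Low degrees against high degrees.** For large $N$ we have $n\ge136q\ge2j_0$. Let $f'$ be the part of $f$ of degree at most $n$. Since $\sqrt{j_0!}\le C^qq^{4q}$, Lemma 3(ii) and (8) give
$$\|f'\|\ge C^{-n}\rho^{-n}q^{-34q}A\ge C^{-n}\rho^{-n}n^{-n/4}A .\tag{9}$$

Now let $r$ be the part of $f$ carried by any set of words of degree greater than $n$. Use Lemma 3(i) and (8), together with $N\le C^n$ and $\rho\le n^{1/16}$:
$$\|r\|\le N^2A\sum_{j>n}\frac{(C\rho)^j}{j!}\le C^n\rho^nn^{-n}A .\tag{10}$$
As $\rho^{2n}\le n^{n/8}$, for large $N$ we obtain
$$\|r\|\le C^nn^{-5n/8}\|f'\|\le\tfrac12n^{-n/2}\|f'\| .$$
Taking $r=f-f'$ shows that $\|f'\|\le2\|f\|$. Words of length greater than $n$ have degree greater than $n$, so we may also take $r=f-f^{\le n}$. This proves (5).

**The hedging error.** If $\|f\|>2\|f^\pi\|$, then $\|f-f^\pi\|\ge\|f^\pi\|\ge e_n(\pi)$. Otherwise (5) gives
$$\|f-f^\pi\|\ge\|f^{\le n}-f^\pi\|-\|f-f^{\le n}\|\ge e_n(\pi)-2n^{-n/2}\|f^\pi\|.$$
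Since $R(f)\ge\|f-f^\pi\|^2$, this proves (6). ∎

*Remark.* The theorem remains true if each $\varphi_w$ is multiplied by $\omega_{|w|}$, for any positive non-increasing sequence $\omega$. The words used in (9) have length at most $j_0$, and those in (10) have length greater than $j_0$. Both bounds therefore acquire the same factor $\omega_{j_0}$. In particular, shrinking the time-augmented path by an arbitrary factor does not remove the barrier.

### 4.2 The Upper Bound

**Theorem 6.** *Consider (B) or (BS), fix weights as in (1), and let constants depend also on $\rho$. Put $n=\lfloor L/140\rfloor$ and $\lambda_N=n^{-4n}$. For large $N$, every $\pi\in L^2(\mathbb Q)$ and every $\beta\in(0,1)$, the estimator (2) with $\pi_0=\mathbb E\pi$ satisfies*
$$R(\hat f_{\lambda_N})\le52\,\beta^{-1}e_n(\pi)^2+n^{-n}\operatorname{Var}\pi$$
*with probability at least $1-\beta-CN^{-1/2}$.*

*Proof.* See Appendix D. ∎

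The remainders in Theorems 5 and 6 are smaller than any power of $N$. We have not optimised the constant $140$.

### 4.3 Consequences

**Corollary 7.** *Consider (B) or (BS). Fix the weights, $\pi\in L^2(\mathbb Q)$ and $\pi_0=\mathbb E\pi$. The following are equivalent.*

*(i) For some $a>0$, there are $f_N\in\mathcal S_N$ such that $N^aR(f_N)$ is bounded in probability.*

*(ii) For some $b<1$, $e_n(\pi)=O(b^n)$.*

*Proof.* Theorem 6 shows that (ii) implies (i). Assume (i). For some $B$ and all large $N$, the event $R(f_N)\le BN^{-a}$ intersects the event of Theorem 5. With $n=\lceil140L\rceil$, inequality (6) gives
$$e_n(\pi)\le\sqrt B\,N^{-a/2}+2n^{-n/2}\sqrt{\operatorname{Var}\pi}.$$
As $N$ varies, $n$ takes every large integer value, and $N\ge(2d)^{(n-1)/140}$. This gives (ii). ∎

**Proposition 8.** *For the call of Theorem 1, $C^{-1}n^{-3/2}\le e_n(\pi)^2\le Cn^{-3/2}$ for all $n\ge1$, where $C$ may depend on $k$.*

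*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* For (i), apply (6) with $n=\lceil\max\{140L,\rho^{16}\}\rceil$ and use Proposition 8. The term $2n^{-n/2}\sqrt{\operatorname{Var}\pi}$ is at most $e_n(\pi)/2$ for large $N$. For (ii), combine Theorem 6 with Proposition 8. ∎

## 5 Conclusion

In the two markets considered, the kernel trick removes the cost of computing exponentially many signature coordinates, but the exponential cost returns in the number of training paths. For a fixed kernel, $N$ paths give access to order $\log N/\log(2d)$ levels. No choice of loss or penalty improves this order, and ridge regression attains it.

The results are asymptotic in $N$ and assume continuous observation. They do not cover a fixed time grid, normalised or lifted signature kernels, or Black–Scholes with raw prices as kernel input, which is the case simulated in [1]. In that last case the Stratonovich kernel has infinite expectation on the diagonal, because it dominates $\sum_r(S_t-S_0)^{2r}/(r!)^2$. This is why we use log-prices, as the general framework of [1] permits.

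## Appendix A: Gaussian Primer

We use the following standard facts. A *Wiener polynomial of order $n$* is an element of the sum of the Wiener chaoses of order at most $n$.

**(A1) Hypercontractivity** [15, Theorem 5.10]. If $F$ is a Wiener polynomial of order $n$ and $p\ge2$, then $\|F\|_p\le(p-1)^{n/2}\|F\|_2$. Minkowski's inequality extends this to vector-valued $F$. Combined with $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, it gives $\|F\|_2\le3^n\|F\|_1$.

**(A2) Carbery–Wright** [16]. There is an absolute constant $C_0$ such that every real Wiener polynomial $F$ of order $n\geq1$ satisfies
$$\mathbb P(|F|<\epsilon\|F\|_2)\le C_0n\,\epsilon^{1/n}\qquad(\epsilon>0).$$
The finite-dimensional statement extends to this setting by $L^2$ approximation.

**(A3) Itô–Stratonovich conversion** [17, Chapter 5]. The Stratonovich integral of a word is a sum of Itô integrals, indexed by the sets of disjoint adjacent pairs $ab$ of non-zero letters. Each chosen pair is replaced by the letter $0$ and contributes a factor $\Gamma_{ab}/2$. The inverse formula uses $-\Gamma_{ab}/2$. Both conversions preserve degree, do not increase length, and have norm at most $C^j$ on coefficients of degree $j$.

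**(A4) Sublevel sets.** If $p$ is $C^2$ and $|p''|\ge\kappa$ on a compact interval, then the set $\{|p|\le s\}$ in that interval has length at most $4\sqrt{s/\kappa}$. Indeed, if its length is $l>0$, it contains three points at mutual distance at least $l/2$. Their second divided difference has modulus at least $\kappa/2$ and at most $8s/l^2$.

**(A5) Hermite asymptotics** [18, §8.22]. The orthonormal Hermite polynomials $h_r$ of the standard normal law satisfy, uniformly on compact sets,
$$h_r(x)=e^{x^2/4}\Big(\frac2{\pi r}\Big)^{1/4}\big(\cos(x\sqrt r-r\pi/2)+o(1)\big).$$

## Appendix B: Coefficients and Norms

*Proof of Lemma 2.* Replacing $X$ by $\Gamma^{-1/2}X$ changes coefficients of degree $j$ by a map whose norm and inverse norm are at most $C^j$. In view of (A3), we may therefore assume that $\Gamma=\mathrm{Id}$ and that the integrals are Itô integrals.

For $w=0^{m_0}a_10^{m_1}\cdots a_r0^{m_r}$ with non-zero letters $a_\nu$,
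$$\mathbf X^w_1=\int_{0<s_1<\dots<s_r<1}\ \prod_{\nu=0}^r\frac{(s_{\nu+1}-s_\nu)^{m_\nu}}{m_\nu!}\,dX^{a_1}_{s_1}\cdots dX^{a_r}_{s_r},$$
where $s_0=0$ and $s_{r+1}=1$. Different sequences $(a_1,\dots,a_r)$ give orthogonal terms, so we may fix this sequence. Then $m=\sum m_\nu$ is fixed by $j=r+2m$, and
$$P(v)=\sum_w\ell_w\prod_{\nu=0}^r\frac{v_\nu^{m_\nu}}{m_\nu!}$$
is homogeneous of degree $m$. The Itô isometry and radial integration give
$$\Big\|\sum_w\ell_w\mathbf X^w_1\Big\|_2^2=\int_{\{v\ge0,\ \sum v_\nu=1\}}P^2\,dv_1\cdots dv_r=\frac1{j!}\int_{\mathbb R_+^{r+1}}P^2e^{-\sum v_\nu}\,dv .$$

The orthonormal Laguerre polynomial $\mathsf L_m$ has leading term $(-v)^m/m!$. Hence $P$ equals $(-1)^m\sum_w\ell_w\prod_\nu\mathsf L_{m_\nu}(v_\nu)$ plus a polynomial of lower total degree. By orthogonality, the last integral is at least $|\ell|^2$.

For a single word with coefficient $1$, that integral equals $\prod_\nu\binom{2m_\nu}{m_\nu}\le2^j$. Cauchy–Schwarz over at most $(d+1)^j$ words gives the upper bound. ∎

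*Proof of Lemma 3.* Let $D_t=\mathrm{Id}$ in (B) and $D_t=\operatorname{diag}(S_t)$ in (BS). Put $\xi_t=|\Gamma^{1/2}D_tf(t)|$, so that $\|f\|^2=\int_0^1\mathbb E_{\mathbb Q}\xi_t^2\,dt$.

The diagonal entries of $D_t$ have all positive and negative moments, uniformly in $t$. Hölder's inequality therefore gives
$$\|f(t)\|_{L^1(\mathbb P)}\le C\|\xi_t\|_{L^2(\mathbb Q)},\qquad\|\xi_t\|_{L^4(\mathbb Q)}\le C\|f(t)\|_{L^6(\mathbb P)}.$$
Write $\mathcal I^2=\int_0^1\|f(t)\|^2_{L^2(\mathbb P)}dt$. Each $f(t)$ is a Wiener polynomial of order $n$. By (A1) and the Burkholder–Davis–Gundy inequality,
$$C^{-1}3^{-n}\mathcal I\le\|f\|\le\|G(f)\|_{L^4(\mathbb Q)}\le C\,5^{n/2}\mathcal I .\tag{11}$$
This proves (iii), because $3\sqrt5<7$.

Let $F_j=\sum_{\deg w=j}f_w\mathbf X^w_1$ and $F(z)=\sum_{j\le n}z^jF_j$. This is a polynomial with values in $L^2(\mathbb P;\mathbb R^d)$. Brownian scaling gives $\|f(t)\|_{L^2(\mathbb P)}=\|F(\sqrt t)\|_2$. If only degree $j$ occurs, then $\mathcal I\le\|F_j\|_2$, and (i) follows from (11) and Lemma 2.

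For (ii), note that
$$\mathcal I^2=\int_0^1\|F(z)\|_2^2\,2z\,dz\ge\int_0^1\|zF(z)\|_2^2\,dz .$$
Expand $zF(z)$ in the orthonormal Legendre polynomials of $[0,1]$. The one of degree $r$ has monomial coefficients bounded by $\sqrt{2r+1}\,6^r$. Hence $\|F_j\|_2\le C^{n+1}\mathcal I$ for every $j\le n$. Now apply (11) and Lemma 2. ∎

## Appendix C: The Small-Ball Estimate

We prove Proposition 4. It suffices to show that
$$\mathbb P(|p_\ell|\le q^{-30q})\le3N^{-4},$$
since Cauchy–Schwarz then gives the bound under $\mathbb Q$. Put
$$J=\lceil4\log_2N\rceil\le Cq,\qquad\delta=\frac1{J+1},\qquad\tau_i=i\delta .$$

**Step 1: $\gamma$ is not small at some date.** No word of $\mathcal T$ has two adjacent non-zero letters. Its Itô and Stratonovich integrals therefore agree, and $\mathbf X^w_{s,t}$ lies in the $q$-th chaos of the increments after $s$. Chen's relation reads
$$\mathbf X^w_t=\mathbf X^w_{s,t}+\sum_{w=w'w'',\ w'\ne\emptyset}\mathbf X^{w'}_s\mathbf X^{w''}_{s,t}.$$
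Since $w$ starts with a non-zero letter, each $w''$ in the sum has fewer than $q$ non-zero letters.

Condition on the path up to $\tau_{i-1}$. Then $\gamma_{\tau_i}$ is a Wiener polynomial of order $q$ in the later increments, and its top chaos component is $\sum_w\ell_w\mathbf X^w_{\tau_{i-1},\tau_i}$. By scaling and Lemma 2, its conditional $L^2$ norm is at least
$$\frac{\delta^{7q/2}C^{-q}}{\sqrt{(7q)!}}\ge C^{-q}q^{-7q}.$$
Apply (A2) with $\epsilon=(2C_0q)^{-q}$. For a deterministic $\eta=C^{-q}q^{-8q}$, the conditional probability of $|\gamma_{\tau_i}|<\eta$ is at most $1/2$. Iterating over $i$,
$$\mathbb P\Big(\max_{1\le i\le J}|\gamma_{\tau_i}|<\eta\Big)\le2^{-J}\le N^{-4}.\tag{12}$$

**Step 2: a local perturbation.** Fix $i\in\{1,\dots,J\}$, and put $\tau=\tau_i$ and $\varepsilon=q^{-10q}<\delta$. Let $h$ be the symmetric tent function supported on $[\tau,\tau+\varepsilon]$, normalised so that the path $(h,0,\dots,0)$ has Cameron–Martin norm one. Then
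$$\|h\|_{L^1}\le C\varepsilon^{3/2},\qquad\|h\|_{L^2}^2\ge\varepsilon^2/C .$$
We can write $X=X'+y\,(h,0,\dots,0)$, where $y$ is standard normal and independent of $X'$. Freeze $X'$ and regard all quantities as functions of $y$. Neither $\gamma_\tau$ nor $M_1$ depends on $y$. The set
$$I=\{y:\ \max_{a,t}|X^a_t|\le q\}$$
is a compact interval, possibly empty.

Integrating out the non-zero letters of $w\in\mathcal T$ gives the pathwise formula
$$\mathbf X^w_t=\int_{0<t_1<\dots<t_{3q}<t}\ \prod_{\nu=1}^q\big(X^{a_\nu}_{t_{r_\nu+1}}-X^{a_\nu}_{t_{r_\nu}}\big)\,dt_1\cdots dt_{3q},$$
where $t_0=0$ and $r_\nu=m_1+\dots+m_{\nu-1}$. Because $m_\nu\ge2$, the $2q$ indices $r_\nu,r_\nu+1$ are distinct. So when we differentiate twice in $y$, the two copies of $h$ are evaluated at different integration variables.

For $y\in I$, each factor of the product is bounded by $2q$. Also $\sum_w|\ell_w|\le C^q$. Bounding the simplex by the unit cube, we find, with $\Lambda=C^qq^q$,
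$$|\gamma_t-\gamma_s|\le\Lambda|t-s|,\qquad|\partial_y\gamma_t|\le\Lambda\|h\|_{L^1},\qquad|\partial_y^2\gamma_t|\le\Lambda\|h\|_{L^1}^2 .\tag{13}$$

**Step 3: curvature.** Differentiating (4) twice,
$$\partial_y^2p_\ell=-\int_0^1\gamma_tU''(X^1_t)h_t^2\,dt-2\int_0^1\partial_y\gamma_t\,U'(X^1_t)h_t\,dt+\int_0^1\partial_y^2\gamma_t\,(M_1-M_t)\,dt .$$
For $y\in I$ we have $|M_t|\le C^q$, $|U'(X^1_t)|\le C^q$ and $U''(X^1_t)\ge C^{-q}$. By (13), the last two terms have total modulus at most
$$C^q\Lambda\varepsilon^3\le C^qq^{-29q}.$$

Suppose that $|\gamma_\tau|\ge\eta$. For large $N$ we have $\Lambda\varepsilon\le\eta/2$. On the support of $h$, the function $\gamma$ then has constant sign and modulus at least $\eta/2$. The first term therefore has modulus at least
$$C^{-q}\eta\varepsilon^2\ge C^{-q}q^{-28q}.$$
It follows that $|\partial_y^2p_\ell|\ge q^{-29q}$ throughout $I$, for large $N$.

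By (A4), the set of $y\in I$ with $|p_\ell|\le q^{-30q}$ has length at most $4q^{-q/2}$. The density of $y$ is less than $1$, so
$$\mathbb P\Big(|p_\ell|\le q^{-30q},\ |\gamma_{\tau_i}|\ge\eta,\ \max_{a,t}|X^a_t|\le q\Big)\le4q^{-q/2}.$$

**Step 4: conclusion.** Sum over $i$, and use (12) and the Gaussian tail of the Brownian maximum. For large $N$,
$$\mathbb P(|p_\ell|\le q^{-30q})\le N^{-4}+Ce^{-q^2/C}+4Jq^{-q/2}\le3N^{-4}.\qquad∎$$

## Appendix D: The Ridge Estimator

We prove Theorem 6 by comparing empirical and population norms, as is usual for least squares [19]. Put $\lambda=\lambda_N$, $m=5n\le L/28$, and
$$\|f\|_N^2=\frac1N\sum_i\langle f,\Phi_{X_{(i)}}\rangle_{\mathcal H}^2 .$$

**Low degrees.** The strategies of degree at most $m$ form a space $V$ of dimension at most $C(2d)^m$. Take a basis of $V$ that is orthonormal for $\|\cdot\|$, and let $\hat\Sigma$ be its Gram matrix for $\|\cdot\|_N$. Lemma 3(iii) and $7^4\le(2d)^{12}$ give, in Frobenius norm,
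$$\mathbb E\|\hat\Sigma-\mathrm{Id}\|_{\mathrm F}^2\le\frac{C(2d)^{2m}7^{4m}}N\le\frac{C(2d)^{14m}}N\le CN^{-1/2}.$$
With probability at least $1-CN^{-1/2}$, we therefore have $\|f\|\le\sqrt2\|f\|_N$ for all $f\in V$.

**High degrees.** By (3),
$$\zeta:=\sum_{\deg w>m}\varphi_w\mathbb E_{\mathbb Q}|G_w|^2\le\frac{C^m}{m!}.$$
Let $r$ be the part of $f\in\mathcal H$ of degree greater than $m$. Cauchy–Schwarz gives $\|r\|^2\le\zeta\|f\|_{\mathcal H}^2$. By Markov's inequality, with probability at least $1-1/N$ it also gives $\|r\|_N^2\le N\zeta\|f\|^2_{\mathcal H}$ for all $f$.

Since $N\le C^n$, we have $9N\zeta\le C^nn^{-5n}\le\lambda$ for large $N$. On the intersection of the two events, every $f\in\mathcal H$ satisfies
$$\|f\|\le\sqrt2\big(\|f\|_N+\|r\|_N\big)+\|r\|\le\sqrt2\,\|f\|_N+\sqrt\lambda\,\|f\|_{\mathcal H}.\tag{14}$$

**Comparison with the best truncated hedge.** Let $\theta$ be the orthogonal projection of $f^\pi$ onto the strategies of level $n$. It has degree at most $2n$, and $\|\theta\|^2\le\operatorname{Var}\pi$. By Lemma 3(ii), for large $N$,
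$$50\lambda\|\theta\|_{\mathcal H}^2\le n^{-4n}C^n(2n)!\operatorname{Var}\pi\le n^{-n}\operatorname{Var}\pi .$$

Let $s^2$ be the value of the objective (2) at $\theta$. Its empirical loss term has expectation $e_n(\pi)^2$. Hence, with probability at least $1-\beta$,
$$s^2\le\beta^{-1}e_n(\pi)^2+\lambda\|\theta\|^2_{\mathcal H}.$$
The objective at $\hat f_\lambda$ is at most $s^2$. The triangle inequality gives
$$\|\hat f_\lambda-\theta\|_N\le2s,\qquad\sqrt\lambda\,\|\hat f_\lambda-\theta\|_{\mathcal H}\le2s .$$
By (14), $\|\hat f_\lambda-\theta\|\le5s$. Thus $R(\hat f_\lambda)\le2e_n(\pi)^2+50s^2$, which proves the theorem. ∎

## Appendix E: Truncated Hedges of the Call

We prove Proposition 8 through a Hermite expansion, a standard device for hedging errors (see [20]). The replicating strategy holds $\Delta_t$ units of the first asset and nothing else.

Let $\mathbb Q_t$ have $\mathbb Q$-density proportional to $(D_t)_{11}^2$, with $D_t$ as in Appendix B. Since $\Gamma$ is positive definite,
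$$\|f-f^\pi\|^2\ge C^{-1}\int_0^1\mathbb E_{\mathbb Q_t}\big[(f^1(t)-\Delta_t)^2\big]\,dt .\tag{15}$$
The reverse inequality, with constant $C$, holds when $f$ trades only the first asset.

Under $\mathbb Q_t$, the path $X|_{[0,t]}$ is a Brownian motion with constant drift. Put $\sigma^2=\Gamma_{11}$ and define
$$\begin{aligned}
&\text{(B):}&&Z_s=X^1_s/\sigma,&&x_t=(k-S^1_0)/\sigma,\\
&\text{(BS):}&&Z_s=X^1_s/\sigma-\tfrac32\sigma s,&&x_t=\sigma^{-1}\log(k/S^1_0)-\sigma(t+\tfrac12).
\end{aligned}$$
Then $Z$ is a standard $\mathbb Q_t$-Brownian motion on $[0,t]$. With $\mathcal N$ the normal distribution function, the usual formulas for the delta become
$$\Delta_t=\mathcal N\Big(\frac{Z_t-x_t}{\sqrt{1-t}}\Big)=\sum_{r\ge0}b_r(x_t)\,t^{r/2}h_r(Z_t/\sqrt t).\tag{16}$$
Here $b_0=1-\mathcal N$, and $b_r=\mathcal N'h_{r-1}/\sqrt r$ for $r\ge1$. These are the Hermite coefficients of the indicator of $(x,\infty)$. By (A5), uniformly in $t\in[0,1]$ and for large $r$,
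$$b_r(x_t)^2\le Cr^{-3/2},\qquad b_r(x_t)^2+b_{r+1}(x_t)^2\ge C^{-1}r^{-3/2}.\tag{17}$$

**Lower bound.** If $f$ has level $n$, then $f^1(t)$ is a Wiener polynomial of order $n$ under $\mathbb Q_t$. By (15)–(17), for large $n$,
$$e_n(\pi)^2\ge C^{-1}\int_0^1\sum_{r>n}t^rb_r(x_t)^2\,dt\ge C^{-1}\sum_{r>n}r^{-5/2}\ge C^{-1}n^{-3/2}.$$
Small $n$ follow because $e_n$ is non-increasing.

**Upper bound.** By (17), truncating (16) at $r=n$ has integrated squared error at most $Cn^{-3/2}$. It remains to replace the coefficients by polynomials in $t$.

From $h_r'=\sqrt r\,h_{r-1}$ and $|h_r(0)|\le1$, Taylor's formula gives $|h_r(z)|\le e^{|z|\sqrt r}$ for complex $z$. For $r\le n$, the entire function $t\mapsto b_r(x_t)$ is therefore bounded by $Ce^{C\sqrt n}$ on $|t|\le2$. Its Taylor polynomial of degree $n$ approximates it on $[0,1]$ within $Ce^{C\sqrt n}2^{-n}$.

Substituting these polynomials yields a strategy that is a polynomial of total degree at most $2n$ in $(t,X^1_t)$. By the shuffle identity and (A3), it has level $2n$. Hence
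$$e_{2n}(\pi)^2\le Cn^{-3/2}+C(n+1)e^{C\sqrt n}4^{-n}\le Cn^{-3/2},$$
and monotonicity of $e_n$ completes the proof. ∎
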